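# Generators on Arbitrary State Spaces: A Sharp Universal Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the decomposition of a Markov generator into flow, diffusion and jumps extends beyond $\mathbb R^d$. It holds on a separable Banach space if and only if that space is 2-smooth. This covers Hilbert spaces, $L^p$ for $2\le p<\infty$, and their closed subsets. The only assumption on the process is that its generator exists on test functions at the time and state in question. For test functions of smoothness $\alpha\in[1,2)$, the diffusion disappears and the exact condition becomes $\alpha$-smoothness. Finally, on any closed subset of a Hilbert space, and hence on a copy of every Polish space, we give a necessary and sufficient condition for a functional to be a generator at a point.

## 1 Introduction

Flow matching, denoising diffusion and discrete diffusion produce samples by running a Markov process. The Generator Matching framework of Holderrieth et al. (2024) describes all of them through generators. Its Theorem 1 lists the possibilities. Under Feller and path regularity assumptions, a generator on a finite set is a rate matrix, and a generator on $\mathbb R^d$ is a sum of a flow, a diffusion and a jump part.

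The framework allows any Polish state space, including spaces of functions, but the characterization does not. It rests on the theorem of Courrège (1965) and von Waldenfels (1965) on operators with a maximum principle, and that theorem is false in infinite dimensions (Example 1). We use a property that the maximum principle does not see: a generator is the limit of a *sequence* of jump operators. Convergence of such a sequence on test functions turns out to force the compactness that the state space lacks. Our contributions are:

1. **Characterization without local compactness:** We prove the decomposition on closed subsets of 2-smooth spaces, with lower-order versions on rougher spaces. It needs no Feller property, path regularity or uniformity of the limit.
2. **Optimality:** We show that all coefficients allowed by the theorem occur on the full space, and that the theorem fails on *every* separable Banach space it does not cover.
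3. **Arbitrary state spaces:** We identify exactly the pointwise generators on each closed subset of a Hilbert space.
4. **Forward equation:** We show that, under continuity assumptions, the pointwise generator yields the Kolmogorov Forward Equation.

## 2 State Spaces and Markov Processes

**State space.** Let $S$ be a closed subset of a real separable Banach space $(E,|\cdot|)$. For $\alpha\in[1,2]$, the space $E$ is **$\alpha$-smooth** if it has an equivalent norm such that, for some $K\geq1$,
$$|y+z|^\alpha+|y-z|^\alpha\le 2|y|^\alpha+2K|z|^\alpha\qquad(y,z\in E).\tag{1}$$
Every space is 1-smooth, and $L^p$ is $\min(p,2)$-smooth for $p<\infty$. Finite products, as used for multimodal data, inherit the property. For $\alpha>1$, inequality (1) implies uniform smoothness and hence reflexivity.

**Markov processes.** A Markov process on $S$ is specified by transition kernels $k_{t|s}$, $0\le s\le t\le1$. We write $\langle k_{t|s},f\rangle(x)=\int f(y)\,k_{t|s}(dy|x)$.

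## 3 Generators

**Test functions.** Let $[f]_1$ be the Lipschitz constant of $f:E\to\mathbb R$. For $\alpha>1$ and Fréchet differentiable $f$, let
$$[f]_\alpha=\sup_{x\ne y}\frac{\|Df(x)-Df(y)\|}{|x-y|^{\alpha-1}}.$$
The class $\mathcal T_\alpha$ consists of the bounded $f$ with $[f]_\alpha<\infty$. For $\alpha=2$ we also require that, for all $v,w\in E$, the derivative $D^2f(x)[v,w]=\partial_s|_{s=0}Df(x+sw)v$ exists and is continuous in $x$. On $\mathbb R^d$, this gives $\mathcal T_2=C_b^2$.

**Generator definition.** The generator *exists at $(t,x)$ on a class of functions* if, for each $f$ in the class, there is a finite limit
$$\mathcal L_tf(x)=\lim_{h\downarrow0}\frac{\langle k_{t+h|t},f\rangle(x)-f(x)}{h}.\tag{2}$$

**Triplets.** A **triplet of order $\alpha$ at $x\in S$** consists of a velocity $u\in E$, the law of a centered Gaussian vector $G$ in $E$, and a Borel measure $Q$ on $S\setminus\{x\}$ with $\int1\wedge|y-x|^\alpha\,Q(dy)<\infty$. A functional $\Lambda$ *has this triplet* if
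$$\Lambda f=\underbrace{Df(x)u}_{\text{flow}}+\underbrace{\tfrac12\mathbb E\,D^2f(x)[G,G]}_{\text{diffusion}}+\underbrace{\int\big[f(y)-f(x)-\mathbf 1_{|y-x|\le1}Df(x)(y-x)\big]Q(dy)}_{\text{jump}}.\tag{3}$$
For $\alpha<2$ we omit $G$ and the diffusion term. For $\alpha=1$ we also omit $u$ and both terms containing $Df$. Passing to an equivalent norm only changes $u$. In a Hilbert space the diffusion term is $\frac12\operatorname{tr}(\sigma^2D^2f(x))$, where $\sigma^2$ is the trace-class covariance of $G$.

**Theorem 1 (Sharp universal characterization).** *Let $E$ be a separable Banach space and $\alpha\in[1,2]$.*

1. ***Representation:*** *Let $E$ be $\alpha$-smooth and $S\subset E$ closed. If the generator of a Markov process on $S$ exists at $(t,x)$ on $\mathcal T_\alpha$, then $f\mapsto\mathcal L_tf(x)$ has a unique triplet of order $\alpha$.*
2. ***Realization:*** *Let $S=E$ be $\alpha$-smooth. Every triplet of order $\alpha$ arises in this way from a process with stationary independent increments.*
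3. ***Optimality:*** *If $E$ is not $\alpha$-smooth, there is a process on $E$ with independent increments and a finite expected number of jumps that has the following properties. For each $f\in\mathcal T_\alpha$, the limit (2) is uniform in $(t,x)$, and $t\mapsto\mathcal L_tf$ is continuous in supremum norm. Yet $f\mapsto\mathcal L_0f(x)$ is not of the form (3) for any $x$, even if $Q$ need only be finite outside each ball around $x$.*

The proof is in Appendix B. Table 1 lists the three regimes.

| Order | Examples of state spaces | Components |
|---|---|---|
| $\alpha=1$ | any complete separable metric space | jump |
| $1<\alpha<2$ | closed subsets of $L^p$, $\alpha\le p<\infty$ | flow, jump |
| $\alpha=2$ | closed subsets of Hilbert spaces or of $L^p$, $2\le p<\infty$ | flow, diffusion, jump |

*Table 1: Generators by smoothness of the test functions.*

The first row holds because every separable metric space embeds isometrically in $C[0,1]$ and bounded Lipschitz functions extend. For a finite set, it says that the generator is a rate matrix.

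> **Principle:** On a 2-smooth space, a velocity, a Gaussian noise and a jump measure parameterize every generator defined on $\mathcal T_2$.

**Example 1: The maximum principle is not enough.** Call $\Lambda$ **almost positive on $S$ at $x$** if $\Lambda f\ge0$ whenever $f(x)=0$ and $f\ge0$ on $S$. Let $(e_j)$ be an orthonormal basis of an infinite-dimensional Hilbert space, and let $\Lambda f$ be the limit of $D^2f(x)[e_j,e_j]$ along a free ultrafilter. This variant of the Lévy Laplacian is almost positive. It vanishes on functions that are zero near $x$, and on sines and cosines of linear functionals, so its triplet would have to be zero. But it takes the value $-2$ on $e^{-|y-x|^2}$. By Theorem 1, no Markov process has this generator, even at one point.

**Example 2: Failure at every point.** On $c_0$, the flow $X_t=X_0+(j^{-1}\sin jt)_{j\ge1}$ has generator $\sum_j\partial_jf(x)\cos jt$ on $\mathcal T_2$, because $Df(x)\in\ell^1$. Its velocity never belongs to $c_0$.

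## 4 Generators on Arbitrary Polish Spaces

Every Polish space is homeomorphic to a closed subset of $\mathbb R^{\mathbb N}$, and hence of $\ell^2$ (Anderson, 1966). The choice of embedding specifies which functions count as smooth. In this setting we can use fewer test functions and prove a converse for every $S$. Let $C_b^\infty$ be the bounded smooth functions whose Fréchet derivatives of each order are bounded.

**Theorem 2 (Exact characterization).** *Let $S$ be a closed subset of a separable Hilbert space $E$, and let $x\in S$ and $t\in[0,1)$.*

1. *A functional on $C_b^\infty$ is the generator at $(t,x)$ of some Markov process on $S$ if and only if it has a triplet of order 2 and is almost positive on $S$ at $x$.*
2. *A generator that exists at $(t,x)$ on $C_b^\infty$ exists there on $\mathcal T_2$, with the same triplet.*
3. *If it exists only on the $f\in C_b^\infty$ with bounded support, then for these $f$ it is given by (3) plus a term $-\gamma f(x)$, with $\gamma\ge0$.*

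The proof is in Appendix C.

**Remark: The Euclidean case.** For $E=\mathbb R^d$, part 3 is the Courrège–von Waldenfels formula on $C_c^\infty$. Holderrieth et al. obtain their Theorem 1 from it by dropping $\gamma$ and taking $Q$ finite. We must allow infinite $Q$. Even a Feller process on $\mathbb R$ with a finite expected number of jumps can have infinite $Q$ at an exceptional time (end of Appendix B.3).

## 5 Kolmogorov Forward Equation

Generator Matching uses the generator through the Kolmogorov Forward Equation (KFE). The pointwise limit (2) suffices for this purpose.

**Proposition 1.** *Let $E$ be $\alpha$-smooth. Suppose $(s,t,x)\mapsto\langle k_{t|s},g\rangle(x)$ is continuous for every $g\in C_b(S)$. Suppose that, for each $f\in\mathcal T_\alpha$, the limit (2) exists and is bounded and continuous on $[0,1)\times S$. Then the marginals $p_t$ satisfy*
$$\langle p_t,f\rangle-\langle p_s,f\rangle=\int_s^t\langle p_r,\mathcal L_rf\rangle\,dr\qquad(f\in\mathcal T_\alpha,\ s\le t).$$

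See Appendix D for a proof.

## 6 Related Work

**Locally compact spaces.** The theorem of Courrège and von Waldenfels extends to manifolds with boundary (Bony et al., 1968) and to Lie groups and symmetric spaces (Applebaum and Le Ngan, 2018; 2019). Çinlar et al. (1980) remove the Feller assumption on $\mathbb R^d$ by working with semimartingales and extended generators. These characterizations are finite-dimensional.

**Infinite dimensions.** The closest results we know concern special processes. Goldys et al. (2016) extend Courrège's theorem to Gauss–Markov semigroups on Hilbert spaces. They allow singular coefficients, which our test functions may exclude. Coşkun and Heyer (1996) treat convolution semigroups on Hilbert–Lie groups. For Lévy–Khintchine theory on Banach spaces, see Araujo and Giné (1980) and van Neerven and Riedle (2024). Abi Jaber and Tappe (2026) use the maximum principle on closed subsets of Hilbert spaces for operators already given in diffusion form.

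In Lévy–Khintchine theory, the condition $\int1\wedge|y|^2dQ<\infty$ is tied to Rademacher type 2. Theorem 1 shows that type 2 is insufficient for general Markov processes, since there are nonreflexive spaces of type 2 (James, 1978).

**Methods.** Hille et al. (2017), following Pachl (1979), show that finite positive measures converge weakly once they converge against all bounded Lipschitz functions. Our case $\alpha=1$ is close to their result, and Step 2 of Appendix B.1 adapts their disjoint-support argument. The main additional step is Step 3, which controls the *directions* of arbitrarily small moves and so produces the Gaussian term.

The smoothing in Lemma 1 follows McLaughlin et al. (1993). The Gaussian construction in Lemma 5 is the type 2 argument of Hoffmann-Jørgensen and Pisier (1976). Lemma 7 combines the good-$\lambda$ method (Burkholder, 1973) with the renorming of Pisier (1975). Proposition 1 extends a familiar fact about pointwise generators of Feller semigroups (Sato, 1999, Lemma 31.7).

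## 7 Discussion

Whether flows, diffusions and jumps exhaust the generators on a Banach space is decided by the single inequality (1). Our characterization is local in $(t,x)$. It does not decide which fields of triplets fit together into one process. It also says nothing where (2) fails, as it may for stochastic PDEs with unbounded drift. Outside Hilbert spaces, we have not identified the smallest class of test functions that suffices.

## References

- E. Abi Jaber, S. Tappe. Stochastic invariance in infinite dimension beyond Lipschitz coefficients. arXiv:2602.18902, 2026.
- R. D. Anderson. Hilbert space is homeomorphic to the countable infinite product of lines. *Bull. AMS* 72, 1966.
- D. Applebaum, T. Le Ngan. The positive maximum principle on Lie groups. arXiv:1809.04947, 2018.
- D. Applebaum, T. Le Ngan. The positive maximum principle on symmetric spaces. arXiv:1902.03836, 2019.
- A. Araujo, E. Giné. *The Central Limit Theorem for Real and Banach Valued Random Variables.* Wiley, 1980.
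- J.-M. Bony, P. Courrège, P. Priouret. Semi-groupes de Feller sur une variété à bord compacte. *Ann. Inst. Fourier* 18, 1968.
- D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.
- E. Çinlar, J. Jacod, P. Protter, M. Sharpe. Semimartingales and Markov processes. *Z. Wahrsch.* 54, 1980.
- E. Coşkun, H. Heyer. On the generating functional of a convolution semigroup on a Hilbert–Lie group. *Ann. Math. Blaise Pascal* 3, 1996.
- P. Courrège. Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. *Sém. Brelot–Choquet–Deny* 10, 1965.
- R. Deville, G. Godefroy, V. Zizler. *Smoothness and Renormings in Banach Spaces.* Longman, 1993.
- B. Goldys, S. Peszat, J. Zabczyk. Gauss–Markov processes on Hilbert spaces. *Trans. AMS* 368, 2016.
- S. Hille, T. Szarek, D. Worm, M. Ziemlańska. On a Schur-like property for spaces of measures. arXiv:1703.00677, 2017.
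- J. Hoffmann-Jørgensen, G. Pisier. The law of large numbers and the central limit theorem in Banach spaces. *Ann. Probab.* 4, 1976.
- P. Holderrieth et al. Generator Matching: Generative modeling with arbitrary Markov processes. arXiv:2410.20587, 2024.
- R. C. James. Nonreflexive spaces of type 2. *Israel J. Math.* 30, 1978.
- D. McLaughlin, R. Poliquin, J. Vanderwerff, V. Zizler. Second-order Gâteaux differentiable bump functions and approximations in Banach spaces. *Canad. J. Math.* 45, 1993.
- J. van Neerven, M. Riedle. Lévy measures on Banach spaces. arXiv:2406.09362, 2024.
- J. Pachl. Measures as functionals on uniformly continuous functions. *Pacific J. Math.* 82, 1979.
- G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20, 1975.
- K. Sato. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge, 1999.
- W. von Waldenfels. Fast positive Operatoren. *Z. Wahrsch.* 4, 1965.

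## Appendix A Test Functions and Limits of Jump Operators

### A.1 Setup

In this appendix the norm satisfies (1). We write $d_C$ for the distance to $C$, and $c$ for constants depending only on $\alpha$ and $K$. For $\alpha>1$, Taylor's formula gives
$$|f(x+y)-f(x)-Df(x)y|\le[f]_\alpha|y|^\alpha,\qquad\|Df\|_\infty\le\tfrac2r\|f\|_\infty+r^{\alpha-1}[f]_\alpha\quad(r>0).\tag{4}$$
With $\|f\|=\|f\|_\infty+[f]_\alpha$, the class $\mathcal T_\alpha$ is a Banach space, and $\|fg\|\le c\|f\|\|g\|$.

Fix increasing finite-dimensional subspaces $V_N$ with dense union and $V_0=\{0\}$. Let $C_N=\{v\in V_N:|v|\le N\}$. Put $W_N=V_N$ if $\alpha=2$, and $W_N=\{0\}$ otherwise.

### A.2 Constructing test functions

**Lemma 1 (Cutoffs).** *For every nonempty closed convex $C$ and $r>0$, there is $\kappa_{C,r}\in\mathcal T_\alpha$ with values in $[0,1]$ that equals $0$ on $\{d_C\le r\}$, equals $1$ on $\{d_C\ge2r\}$, and has $[\kappa_{C,r}]_\alpha\le cr^{-\alpha}$. If $C$ is a subspace, $\kappa_{C,r}$ is invariant under translations by $C$.*

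*Proof.* By scaling, let $r=1$. For $\alpha=1$ take $(d_C-1)_+\wedge1$.

For $\alpha>1$, let $g=d_C^\alpha$, a continuous convex function. Apply (1) to $y-v$ and take the infimum over $v\in C$. This gives $g(y+z)+g(y-z)\le2g(y)+2K|z|^\alpha$. Every subgradient $\xi$ at $y$ therefore satisfies
$$0\le g(y+z)-g(y)-\xi z\le2K|z|^\alpha.$$
So $g$ is Fréchet differentiable. For $|w|=|z|$, convexity gives
$$(Dg(y+z)-Dg(y))w\le g(y+z+w)-g(y+z)-Dg(y)w\le2K|z+w|^\alpha.$$
Hence $[g]_\alpha\le8K$.

Choose unit vectors $e_i$ with dense span, and independent variables $\tau_i$ with a smooth density supported in $[-1,1]$. Put $\eta=\sum_{i\ge1}2^{-i-2}\tau_ie_i$ and $\psi(y)=\mathbb E\,g(y+\eta)$. Then $|\eta|\le1/4$ and $[\psi]_\alpha\le8K$.

Suppose $\alpha=2$. If $w$ is a finite combination of the $e_i$, translation by $sw$ can be moved onto the densities of finitely many $\tau_i$. So $D^2\psi(y)[v,w]$ exists and is continuous in $y$. The quotients $s^{-1}(D\psi(y+sw)-D\psi(y))v$ are $8K|v|$-Lipschitz in $w$, uniformly in $y$ and $s$. Both properties therefore extend to all $w$.

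Let $\theta:\mathbb R\to[0,1]$ be smooth, with $\theta=0$ up to $(5/4)^\alpha$ and $\theta=1$ from $(7/4)^\alpha$ on. Set $\kappa_{C,1}=\theta\circ\psi$. It has the required values and invariance. It is constant on $\{d_C\ge2\}$, and $\|D\psi\|\le10$ on $\{d_C\le4\}$, so the chain rule gives $[\kappa_{C,1}]_\alpha\le c$. ∎

We abbreviate $\kappa_r=\kappa_{\{0\},r}$.

**Lemma 2 (Disjoint sums).** *Let $(g_j)$ be a bounded sequence in $\mathcal T_\alpha$ with disjoint supports, and let $|a_j|\le1$. The partial sums of $\sum a_jg_j$ have seminorm at most $2\sup_j[g_j]_\alpha$. The full sum lies in $\mathcal T_\alpha$ in each of these cases:*

1. *The mutual distances of the supports have a positive lower bound.*
2. *$\|g_j\|_\infty\to0$ and, if $\alpha=2$, $\sup_y|D^2g_j(y)[v,w]|\to0$ for all $v,w$.*

*Proof.* At any two points, at most two summands have a nonzero value or derivative. This proves the bound. In case 1 the sum is locally finite. In case 2, (4) gives $\|Dg_j\|_\infty\to0$ when $\alpha>1$. Since the supports are disjoint, the series converges uniformly. So do $\sum a_jDg_j$ when $\alpha>1$, and $\sum a_jD^2g_j[v,w]$ when $\alpha=2$. ∎

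**Lemma 3 (Shells).** *For a closed subspace $V$ and integers $0\le a\le b$, there is a $V$-invariant $F=F_{V,a,b}\in\mathcal T_\alpha$ with $0\le F\le2\cdot2^{-a\alpha}$, $[F]_\alpha\le c$, and*
$$F=0\ \text{ on }\{d_V\le2^{-b-2}\},\qquad F\ge d_V^\alpha\ \text{ on }\{2^{-b-1}\le d_V\le2^{-a}\}.$$

*Proof.* Take $F=\sum_{i=a}^b2^{-i\alpha}(\kappa_{V,2^{-i-2}}-\kappa_{V,2^{-i}})$. Term $i$ has values in $[0,2^{-i\alpha}]$ and seminorm at most $c$. It equals $2^{-i\alpha}$ on $\{2^{-i-1}\le d_V\le2^{-i}\}$ and is supported in $\{2^{-i-2}\le d_V\le2^{-i+1}\}$. Terms in one residue class modulo 4 have disjoint supports, so Lemma 2 bounds $[F]_\alpha$. ∎

### A.3 Limits of jump operators

Translate so that $x=0$. For finite measures $\nu_n$ on $S\setminus\{0\}$, let
$$\Lambda_nf=\int(f-f(0))\,d\nu_n,\qquad u_n=\int\beta(y)\,y\,\nu_n(dy),\qquad\beta(y)=1\wedge(2-|y|)_+.$$

**Lemma 4.** *Let $g_j\ge0$ be Borel with $\sum g_j$ bounded. If $\int\sum_ja_jg_j\,d\nu_n$ converges for every bounded sequence $(a_j)$, then $\sup_n\sum_{j\ge J}\int g_j\,d\nu_n\to0$ as $J\to\infty$.*

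*Proof.* The vectors $(\int g_j\,d\nu_n)_j$ form a weakly Cauchy sequence in $\ell^1$. By Schur's theorem they converge in norm, so their tails are uniformly small. ∎

**Lemma 5 (Compactness).** *Suppose that*
$$\sup_n\int1\wedge|y|^\alpha\,d\nu_n<\infty,\tag{A}$$
$$\lim_{N\to\infty}\sup_n\nu_n(d_{C_N}\ge r)=0\quad\text{for every }r>0,\tag{B}$$
$$\inf_{N\ge0,\ r>0}\ \sup_n\int_{|y|\le r}d_{W_N}^\alpha\,d\nu_n=0.\tag{C}$$
*If $\alpha>1$, suppose also that $(u_n)$ is bounded. Then a subsequence of $(\Lambda_n)$ converges on $\mathcal T_\alpha$ to a functional with a triplet of order $\alpha$.*

*Proof.* We use the standard tightness criterion on a complete metric space. A bounded family of measures is tight if, for all $\varepsilon,r>0$, the $r$-neighborhood of some compact set carries all but $\varepsilon$ of each measure. By (A) and (B), the measures $m_n=(1\wedge|y|^\alpha)\nu_n$ are tight. Pass to a subsequence with weak limit $m$, which is carried by $S$. If $\alpha>1$, reflexivity lets us also assume $u_n\to u$ weakly in $E$.

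For $y\ne0$ put
$$R_f(y)=\frac{f(y)-f(0)-\beta(y)Df(0)y}{1\wedge|y|^\alpha},\qquad\text{so that}\qquad\Lambda_nf=Df(0)u_n+\int R_f\,dm_n.\tag{5}$$
The derivative terms are omitted when $\alpha=1$. The function $R_f$ is bounded and continuous on $E\setminus\{0\}$. Define $Q=m/(1\wedge|y|^\alpha)$ on $S\setminus\{0\}$.

*Case $\alpha<2$.* Condition (C) and the portmanteau theorem give $m(\{0\})=0$. We can therefore pass to the limit in (5). This gives (3) after adding $\int(\mathbf 1_{|y|\le1}-\beta(y))\,y\,dQ$ to $u$ when $\alpha>1$.

*Case $\alpha=2$.* Let $\Sigma$ be the unit sphere. Let $\tilde m_n$ be the image of $m_n$ under $y\mapsto(y,y/|y|)$, a measure on the closed set
$$Z=\{(y,e)\in E\times\Sigma:y=|y|e\}.$$
For $\eta,r>0$, splitting at $|y|=r$ gives
$$\tilde m_n\big(d_{V_N}(e)>\eta\big)\le\eta^{-2}\int_{|y|\le r}d_{V_N}^2\,d\nu_n+\nu_n(d_{C_N}\ge\eta r).$$
Choose $r$ and $N$ by (C), and then increase $N$ using (B). This makes the right side uniformly small. Bounded subsets of $V_N$ are relatively compact, so the second marginals are tight. Hence $\tilde m_n\to\tilde m$ weakly along a further subsequence.

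For $(y,e)\in Z$ with $0<|y|\le1$,
$$R_f(y)=\int_0^1(1-s)D^2f(sy)[e,e]\,ds.$$
The bilinear forms $D^2f(y)$ are uniformly bounded, so $(y,e)\mapsto D^2f(y)[e,e]$ is jointly continuous. Thus $R_f$ extends to a bounded continuous function on $Z$, with value $\frac12D^2f(0)[e,e]$ at $(0,e)$. The limit of (5) consists of the flow and jump terms as before, plus
$$\tfrac12\int_\Sigma D^2f(0)[e,e]\,\lambda(de),\qquad\lambda=\tilde m(\{0\}\times\cdot).$$

It remains to write this as a Gaussian term. Let $\mathcal W$ be Gaussian white noise on $\Sigma$ with intensity $\lambda$. For a simple function $\phi=\sum v_i\mathbf 1_{A_i}$ with disjoint $A_i$, put $G_\phi=\sum v_i\mathcal W(A_i)$. The summands are independent and symmetric. Using (1) inductively, we get, for every bounded bilinear form $B$,
$$\mathbb E|G_\phi|^2\le K\int|\phi|^2d\lambda,\qquad\mathbb E\,B[G_\phi,G_\phi]=\int B[\phi,\phi]\,d\lambda.$$
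Let $\phi$ tend to the identity in $L^2(\lambda;E)$. Then $G_\phi$ converges in mean square to a centered Gaussian $G$, and $\mathbb E\,B[G,G]=\int B[e,e]\,\lambda(de)$. ∎

**Lemma 6 (Uniqueness).** *A functional has at most one triplet.*

*Proof.* Extend $\Lambda$ to complex functions. For $\xi\in E^*$, the function $\kappa_re^{i\xi}$ vanishes near $0$. So $\xi\mapsto\Lambda(\kappa_re^{i\xi})$ is the Fourier transform of the finite measure $\kappa_rQ$. Taking $r=1,\frac12,\frac13,\dots$ determines $Q$. Then $\Lambda(e^{i\xi}-1)$ determines $i\xi(u)-\frac12\mathbb E\,\xi(G)^2$, and hence $u$ and the law of $G$. ∎

## Appendix B Proof of Theorem 1

### B.1 Representation

Choose a norm satisfying (1), take $x=0$, and fix $h_n\downarrow0$. Let $\nu_n$ be the restriction of $h_n^{-1}k_{t+h_n|t}(\cdot|0)$ to $S\setminus\{0\}$. Then $\Lambda_nf\to\mathcal L_tf(0)$ for all $f\in\mathcal T_\alpha$. By Lemmas 5 and 6, it suffices to verify the hypotheses of Lemma 5.

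**Step 1: Condition (A) and the velocities.** By the Banach–Steinhaus theorem, $\sup_n\|\Lambda_n\|<\infty$. The nonnegative functions $F_{\{0\},0,b}+\kappa_{1/2}$ vanish at $0$ and have norms bounded independently of $b$. They dominate $1\wedge|y|^\alpha$ on $\{|y|\ge2^{-b-1}\}$. Letting $b\to\infty$ gives (A).

If $\alpha>1$, apply (5) to $f=\sin\circ\,\xi$. It shows that $\xi(u_n)$ is bounded for each $\xi\in E^*$. So $(u_n)$ is bounded.

**Step 2: Condition (B).** Write $d_N=d_{C_N}$, so that $d_N\downarrow0$ pointwise. If (B) fails, there are $r,\delta>0$ such that, for every $N$, some $n$ has $\nu_n(d_N\ge2r)>\delta$. By monotone convergence we can choose $N_1<N_2<\cdots$ and $n_1,n_2,\dots$ with
$$\nu_{n_j}\big(d_{N_j}\ge2r,\ d_{N_{j+1}}\le r/4\big)>\delta.$$
Set $g_j=\kappa_{C_{N_j},r}\,(1-\kappa_{C_{N_{j+1}},r/4})$. These functions are nonnegative, vanish at $0$, are bounded in $\mathcal T_\alpha$, and satisfy $\int g_j\,d\nu_{n_j}>\delta$.

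For $i<j$, we have $d_{N_j}\le r/2$ on the support of $g_i$, and $d_{N_j}\ge r$ on the support of $g_j$. So the supports are at least $r/2$ apart. By Lemma 2, $\sum a_jg_j\in\mathcal T_\alpha$ for every bounded $(a_j)$. Lemma 4 gives $\sup_n\int g_j\,d\nu_n\to0$, a contradiction.

**Step 3: Condition (C).** If (C) fails, there is $\delta>0$ such that, for all $N$ and $r$, some $n$ has $\int_{|y|\le r}d_{W_N}^\alpha\,d\nu_n>\delta$.

Start with $\rho_1=1$. Given $\rho_j$, choose an integer $l_j\geq0$ with $r_j:=2^{-l_j}\le\rho_j/j$. By monotone convergence, there are $n_j$ and $b_j\ge l_j$ with
$$\int_{\{|y|\le r_j,\ d_{W_j}\ge2^{-b_j-1}\}}d_{W_j}^\alpha\,d\nu_{n_j}>\delta.\tag{6}$$
Set
$$\rho_{j+1}=2^{-b_j-4},\qquad F_j=F_{W_j,l_j,b_j},\qquad g_j=F_j\,(1-\kappa_{\rho_j}).$$

Since $d_{W_j}(y)\le|y|$, the function $g_j\geq0$ is supported in $\{4\rho_{j+1}\le|y|\le2\rho_j\}$. These annuli are disjoint and avoid $0$. On the domain of integration in (6) we have $g_j=F_j\ge d_{W_j}^\alpha$. Hence $\int g_j\,d\nu_{n_j}>\delta$.

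We check the hypotheses of Lemma 2, case 2. First, $\|g_j\|_\infty\le2r_j^\alpha\to0$. Next, the functions $r_j^{-\alpha}F_j(r_j\,\cdot)$ and $1-\kappa_{\rho_j}(r_j\,\cdot)$ have norm at most $c$, because $r_j\le\rho_j$. Their product has the same seminorm as $g_j$, so $[g_j]_\alpha\le c$.

Finally let $\alpha=2$. By (4), $\|DF_j\|_\infty\le cr_j$ and $\|D\kappa_{\rho_j}\|_\infty\le c/\rho_j$. Since $F_j$ is $V_j$-invariant, $D^2F_j[v,w]$ does not change when an element of $V_j$ is added to $v$. The product rule gives
$$\sup_y|D^2g_j(y)[v,w]|\le c\,d_{V_j}(v)|w|+c\,\frac{r_j}{\rho_j}|v||w|\longrightarrow0.$$

So $\sum a_jg_j\in\mathcal T_\alpha$ for every bounded $(a_j)$, and Lemma 4 again gives a contradiction. ∎

### B.2 Realization

Take $x=0$ and a triplet $(u,G,Q)$, with omitted components read as zero. For $0<\varepsilon<r\le1$, let $J^{\varepsilon,r}$ be the compound Poisson process whose jump measure is $Q$ restricted to $\{\varepsilon<|y|\le r\}$. Subtract its mean if $\alpha>1$. Dynkin's formula and (4), or the Lipschitz bound if $\alpha=1$, give
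$$|\mathbb E\,g(z+J_h^{\varepsilon,r})-g(z)|\le h[g]_\alpha\int_{\varepsilon<|y|\le r}|y|^\alpha\,dQ\qquad(z\in E).\tag{7}$$
This applies to $g=|\cdot|^\alpha$, whose seminorm is finite by the proof of Lemma 1. Construct all these processes from one Poisson random measure. Then $J_h^{\varepsilon,r}$ converges in $L^\alpha$ as $\varepsilon\downarrow0$. For test functions, the limit $J_h^r$ satisfies (7) with $\varepsilon=0$.

Let $P^r$ be the uncompensated compound Poisson process for $Q$ restricted to $\{|y|>r\}$. Put $u^r=u-\int_{r<|y|\le1}y\,dQ$ if $\alpha>1$, and $u^r=0$ otherwise. With independent summands, the law of
$$hu^r+\sqrt h\,G+P_h^r+J_h^r$$
does not depend on $r$. These laws form a convolution semigroup and so define transition kernels.

By (7), removing $J_h^r$ changes the quotient in (2) by at most $[f]_\alpha\int_{|y|\le r}|y|^\alpha dQ$. For the remaining terms, expand in the number of jumps of $P_h^r$, and use Taylor's formula and dominated convergence. The quotient tends to
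$$Df(0)u^r+\tfrac12\mathbb E\,D^2f(0)[G,G]+\int_{|y|>r}(f-f(0))\,dQ.$$
Letting $r\downarrow0$ shows that (2) exists and equals (3). ∎

### B.3 Optimality

Here necessarily $\alpha>1$. A *dyadic martingale* is a finite sequence $M_i=\sum_{l\le i}\Delta_l$, where $\Delta_l=\epsilon_l\phi_l(\epsilon_1,\dots,\epsilon_{l-1})$ and the $\epsilon_l$ are independent symmetric signs. Put $M^*=\max_i|M_i|$ and $s_i=(\sum_{l\le i}|\Delta_l|^\alpha)^{1/\alpha}$. Write $M$ and $s$ for the terminal values.

**Lemma 7.** *If there is $C$ such that $\mathbb P(|M|\ge1)\le C\,\mathbb Es^\alpha$ for all dyadic martingales in $E$, then $E$ is $\alpha$-smooth.*

*Proof.* Scaling and stopping give $\mathbb P(M^*\ge\lambda)\le C\lambda^{-\alpha}\mathbb Es^\alpha$. For $0<\delta\le1$, consider the dyadic martingale with differences
$$\Delta_l\,\mathbf 1\{\textstyle\max_{i<l}|M_i|>\lambda,\ s_l\le\delta\lambda\}.$$
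The indicator is predictable because $|\Delta_l|$ is. For this martingale, the quantity $s$ is at most $\delta\lambda\mathbf 1_{M^*>\lambda}$. Its maximum exceeds $\lambda$ on $\{M^*>3\lambda,\ s\le\delta\lambda\}$. Hence
$$\mathbb P(M^*>3\lambda)\le C\delta^\alpha\,\mathbb P(M^*>\lambda)+\mathbb P(s>\delta\lambda).$$
Integrate against $\alpha\lambda^{\alpha-1}d\lambda$, with $C\delta^\alpha<3^{-\alpha}$. This gives $\mathbb E|M|^\alpha\le C'\mathbb Es^\alpha$ for a constant $C'$.

Define $\Phi(y)=\sup\{\mathbb E|y+M|^\alpha-2C'\mathbb Es^\alpha\}$, the supremum being over all dyadic martingales. This function is convex, even and $\alpha$-homogeneous, and $|y|^\alpha\le\Phi(y)\le2|y|^\alpha$. So $\Phi^{1/\alpha}$ is an equivalent norm. Take a first step $\pm z$, followed by nearly optimal martingales for $y\pm z$. This gives
$$\Phi(y+z)+\Phi(y-z)\le2\Phi(y)+4C'|z|^\alpha,$$
which implies (1) for the new norm. ∎

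Suppose $E$ is not $\alpha$-smooth. For each $j\ge1$, Lemma 7 gives a dyadic martingale with $\mathbb P(|M|\ge1)>2^j\mathbb Es^\alpha$. Let $\mu_j$ be the law of $M$ divided by $\mathbb P(|M|\ge1)$. It has finite support, and $\mu_j(|y|\ge1)=1$. Put
$$A_jf(x)=\int(f(x+y)-f(x))\,\mu_j(dy).$$
Apply (4) at each step of the martingale. The linear terms have mean zero, so $\|A_jf\|_\infty\le2^{-j}[f]_\alpha$.

Let $w_j(t)=(1-2^j\mu_j(E)t)_+$. Let $X$ be the pure jump process whose increments are the points of a Poisson measure with intensity $\sum_jw_j(t)\mu_j(dy)\,dt$. The total intensity is $\sum_j2^{-j-1}<\infty$. The series $\mathcal L_tf=\sum_jw_j(t)A_jf$ converges uniformly, and it is continuous in $t\in[0,1]$ in supremum norm. The compensation formula gives
$$\langle k_{t+h|t},f\rangle(x)-f(x)=\int_t^{t+h}\langle k_{r|t},\mathcal L_rf\rangle(x)\,dr.$$
The probability of a jump in $[t,t+h]$ tends to zero uniformly in $t$. So (2) holds uniformly, with limit $\mathcal L_tf(x)$.

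Fix $x$ and $J$. The measures $\mu_1,\dots,\mu_J$ have finitely many atoms of norm at least 1. Choose norm-one functionals $\xi_1,\dots,\xi_m$ that norm these atoms. Let $\phi:\mathbb R^m\to[0,1]$ be smooth, equal to $0$ on $[-\frac12,\frac12]^m$ and to $1$ outside $(-1,1)^m$. Then
$$f(y)=\phi\big(\xi_1(y-x),\dots,\xi_m(y-x)\big)$$
lies in $\mathcal T_\alpha$, vanishes for $|y-x|\le\frac12$, and has $\mathcal L_0f(x)\ge J$. Formula (3) would therefore force $Q(|y-x|>\frac12)\ge J$ for every $J$. ∎

The same construction on $\mathbb R$ with $\mu_j=\delta_{2^{-j}}$ gives the example mentioned in Section 4. Its jump measure at time $0$ is $\sum_j\delta_{x+2^{-j}}$.

## Appendix C Proof of Theorem 2

Take $x=0$, and let $V_N$ be spanned by the first $N$ vectors of an orthonormal basis. Let $\chi_R(y)=\theta(|y|^2/R^2)$, where $\theta$ is smooth and nonincreasing, equals $1$ up to $1$, and vanishes from $4$ on.

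The proof of Lemma 6 works with $1-\chi_r$ in place of $\kappa_r$. By continuity, it needs only a countable dense set of $\xi$. So a triplet is determined by the values of (3) on a fixed countable family $\mathcal F\subset C_b^\infty$ of functions vanishing at $0$.

Since $d_{C_N}=d_{V_N}$ on $\{|y|\le N\}$, conditions (B) and (C) both follow from
$$\lim_{N\to\infty}\sup_n\Big[\nu_n(|y|>N)+\int1\wedge d_{V_N}^2\,d\nu_n\Big]=0.\tag{8}$$

**Necessity in part 1, and part 2.** Let $(\nu_n)$ be any sequence for which $\Lambda_n$ converges on $C_b^\infty$. Testing with $1-e^{-|y|^2}$ gives (A). The sequence $(u_n)$ is then bounded, as in Step 1 of Appendix B.1.

Combinations of $\chi_{2^{j+1}}-\chi_{2^j}$, $j\ge0$, with bounded coefficients lie in $C_b^\infty$. So Lemma 4 gives $\sup_n\nu_n(|y|>R)\to0$ as $R\to\infty$. For fixed $R$, combinations of $\chi_R(y)y_j^2$ with bounded coefficients also lie in $C_b^\infty$, where $y_j$ are the coordinates of $y$. So Lemma 4 gives $\sup_n\int\chi_Rd_{V_N}^2\,d\nu_n\to0$ as $N\to\infty$. Together these limits prove (8). By Lemma 5, a subsequence of $(\Lambda_n)$ converges on $\mathcal T_2$ to a functional with a triplet.

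Apply this to the measures of Appendix B.1, for any sequence $h_n\downarrow0$. The limit agrees with the generator on $\mathcal F$, so its triplet does not depend on the sequence. Hence (2) exists on $\mathcal T_2$ and has this triplet. Almost positivity is immediate from (2).

**Sufficiency in part 1.** Let $\Lambda$ be almost positive on $S$ and have a triplet. Define
$$\pi_N=1-e^{-d_{V_N}^2}\quad(N\ge0),\qquad q_N=1-e^{-|y|^2/N}\quad(N\ge1),\qquad H(y)=ye^{-|y|^2}.$$
Let $f_1,f_2,\dots$ enumerate $\mathcal F$ together with all $\pi_N$ and $q_N$. By (3), there is $b\in E$ with $\langle b,\xi\rangle=\Lambda\langle H,\xi\rangle$ for all $\xi\in E$.

The vector $(b,\Lambda f_1,\dots,\Lambda f_n)$ lies in the closed convex cone in $E\times\mathbb R^n$ generated by
$$\{(H(y),f_1(y),\dots,f_n(y)):y\in S\}.$$
Otherwise, Hahn–Banach separation would give a function $\langle H,\xi\rangle+\sum\lambda_if_i$ that is nonnegative on $S$, vanishes at $0$, and has negative value under $\Lambda$. So there are finitely supported measures $\nu_n$ on $S\setminus\{0\}$ with $\int H\,d\nu_n\to b$ in norm and $\Lambda_nf_i\to\Lambda f_i$ for every $i$.

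The function $\pi_0$ gives (A). Since $|\beta(y)y-H(y)|\le c(1\wedge|y|^2)$, the sequence $(u_n)$ is bounded. Dominated convergence in (3) gives $\Lambda(\pi_N+q_N)\to0$. Moreover, $\pi_N+q_N\downarrow0$ pointwise and each $\nu_n$ is finite. It follows that $\sup_n\int(\pi_N+q_N)\,d\nu_n\to0$, which implies (8).

By Lemma 5, every subsequence of $(\Lambda_n)$ has a further subsequence converging on $\mathcal T_2$ to a functional with a triplet. That functional agrees with $\Lambda$ on $\mathcal F$. Hence $\Lambda_n\to\Lambda$ on $C_b^\infty$.

Choose a right-continuous step function $n(s)$ that tends to $\infty$ as $s\downarrow0$, so slowly that $\int_0^1\nu_{n(s)}(S)\,ds<\infty$. Let nothing move before time $t$, and make all states other than $0$ absorbing. From $0$, let the process jump at time $t+s$ with intensity $\nu_{n(s)}(dy)\,ds$. The quotient in (2) is then
$$\frac1h\int_0^h\exp\Big(-\int_0^s\nu_{n(r)}(S)\,dr\Big)\Lambda_{n(s)}f\,ds\longrightarrow\Lambda f.$$

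**Part 3.** Let $\nu_n$ be as in Appendix B.1, and write $\Lambda$ for the generator. For $R\ge1$ and all $f\in C_b^\infty$, the functionals of the measures $\chi_R\nu_n$ converge to
$$\Lambda^Rf=\Lambda\big(\chi_R(f-f(0))\big).$$
By the necessity argument, $\Lambda^R$ has a triplet. For $R'\ge2R$ we have $\Lambda^Rf=\Lambda^{R'}(\chi_R(f-f(0)))$. By uniqueness, these triplets have the form $(u,G,\chi_RQ)$, with $u$, $G$ and $Q$ independent of $R$.

For $R'\ge2R$,
$$\int(\chi_{R'}-\chi_R)\,dQ=\Lambda\chi_{R'}-\Lambda\chi_R\le-\Lambda\chi_R.$$
So $Q$ is finite outside the unit ball, and $\gamma=-\Lambda\chi_R-\int(1-\chi_R)\,dQ$ is nonnegative and independent of $R$. If $f$ is supported in $\{|y|\le R\}$, then $\Lambda f=\Lambda^Rf+f(0)\Lambda\chi_R$. This is (3) minus $\gamma f(0)$. ∎

## Appendix D Proof of Proposition 1

We use the following variational principle (Deville et al., 1993, Section I.2). Let $Y$ be a Banach space of bounded continuous functions on $E$ whose norm dominates the supremum norm. Assume that translations act isometrically on $Y$, that dilations preserve $Y$, and that $Y$ contains a nonzero function with bounded support. Let $\Psi:E\to[-\infty,\infty)$ be upper semicontinuous, bounded above and not identically $-\infty$. Then $\Psi+g$ attains its maximum for a dense set of $g\in Y$. By Lemma 1, we may take $Y=\mathcal T_\alpha$.

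Two applications of the Banach–Steinhaus theorem give $B<\infty$ with $|\mathcal L_sg(x)|\le B\|g\|$ for all $s$, $x$ and $g$. Fix $t$ and $f$, and define on $[0,t]\times S$
$$w(s,x)=\langle k_{t|s},f\rangle(x)-f(x)-\int_s^t\langle k_{r|s},\mathcal L_rf\rangle(x)\,dr.$$
This function is bounded and continuous, and $w(t,\cdot)=0$. For $s<t$, the Chapman–Kolmogorov equation gives
$$\langle k_{s+h|s},w(s+h,\cdot)\rangle(x)-w(s,x)=f(x)-\langle k_{s+h|s},f\rangle(x)+\int_s^{s+h}\langle k_{r|s},\mathcal L_rf\rangle(x)\,dr=o(h).$$

Suppose $\sup w>0$. Choose $\varepsilon>0$ with $\delta:=\sup_{s,x}(w(s,x)-\varepsilon(t-s))>0$. Apply the principle to $\Psi(x)=\max_s(w(s,x)-\varepsilon(t-s))$, extended by $-\infty$ outside $S$. It gives $g$ with $\|g\|<\delta/2$ and $B\|g\|<\varepsilon$ such that
$$U(s,x)=w(s,x)-\varepsilon(t-s)+g(x)$$
attains its maximum at some $(s,x)$. The maximum exceeds $\delta/2$, so $s<t$. Then
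$$0\ge\lim_{h\downarrow0}\frac{\langle k_{s+h|s},U(s+h,\cdot)\rangle(x)-U(s,x)}h=\varepsilon+\mathcal L_sg(x)>0,$$
a contradiction. Hence $w\le0$, and replacing $f$ by $-f$ gives $w=0$. Integrating against $p_s$ proves the KFE. ∎
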